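# Sorted block Jacobi-like methods for the real Schur form: convergence for almost every matrix and a randomised polynomial bound for every matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobi-like methods for the Schur form are well suited to parallel computation, but their convergence theory for nonnormal matrices is essentially local. We introduce a block Jacobi-like method which uses real arithmetic, orthogonal similarity transformations of order at most four, and sorting of eigenvalues. In exact arithmetic we prove that it converges, from every initial basis, for all real matrices outside an algebraic hypersurface. An accelerated version converges ultimately quadratically for the same matrices. A randomised version reduces every real matrix of order $n$ to real Schur form with relative backward error $\varepsilon$ and failure probability at most $p$, in a number of sweeps polynomial in $n$, $1/\varepsilon$ and $1/p$. If the sorting is omitted, the basic method fails for each $n\ge5$ on an open set which contains matrices arbitrarily close to normal.

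## 1. Introduction

Every real matrix $A$ of order $n$ has a real Schur decomposition
$$Q^TAQ=T,$$
where $Q$ is orthogonal and $T$ is block upper triangular with diagonal blocks of order one or two. A Jacobi-like method builds $Q$ from small transformations, many of which can be applied at the same time.

Such methods for the complex Schur form go back to Greenstadt [13] and Lotkin [17]. Causey [7] found matrices on which they fail, and further variants were given by Huang [14], Stewart [21] and Eberlein [12]. Apart from special cases, the convergence theory known to us is local. Its main result is Mehl's theorem [19] that certain orderings give asymptotic quadratic convergence. Other Jacobi-like methods for general matrices [5,11] give up orthogonality.

Zhou and Brent [23] proposed a method for real normal matrices which avoids complex arithmetic by working with $2\times2$ blocks. Their analysis gives a quadratic rate on the assumption that the process converges. They observed that sorting the real eigenvalues was decisive, whereas sorting the complex ones made little difference, and they left near-normal matrices as an open problem. The recent method of Mataigne and Absil [18] is also designed for normal matrices.

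In this paper we modify the method of [23] so that the norm of the lower block triangle never increases. We then prove the following results, none of which assumes normality.

* The method converges for every real matrix outside an algebraic hypersurface, from every initial orthonormal basis (Theorem 2). With an additional trial sweep the convergence is ultimately quadratic (Theorem 3).
* When combined with continuation along a randomly perturbed path, it computes an approximate real Schur form of every real matrix. The number of sweeps is polynomial in $n$ and in the reciprocals of the backward error and the failure probability (Theorem 4).
* Without sorting it fails, for $n\ge5$, on an open set containing near-normal matrices (Theorem 5).

The reason for sorting is specific to real arithmetic. Two real eigenvalues in different diagonal blocks may have to merge into a complex pair, and they cannot do so while the blocks are far apart. Matrices with a double real eigenvalue form a hypersurface, so a small perturbation does not remove this obstacle. Sorting brings the two eigenvalues into one $4\times4$ submatrix. We show that the local rate is then controlled by the distance to a set of codimension two (Theorem 1), which a random path avoids.

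Our polynomial has a high degree. Much better complexity bounds are known for algorithms based on the matrix sign function in complex arithmetic [2,9]. Our purpose is to establish global convergence for a real orthogonal Jacobi-like method.

Section 2 describes the method and Section 3 analyses it. Section 4 treats arbitrary matrices, Section 5 shows what happens without sorting, and Section 6 concludes.

## 2. Basic idea

Let $n\ge3$ and $m=\lceil n/2\rceil$. A real matrix $X$ of order $n$ is divided into blocks $X_{ij}$, $1\le i,j\le m$. The diagonal blocks have order two, except that the last has order one when $n$ is odd. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[X,Y]=XY-YX$. Distances between matrices are measured in the Frobenius norm.

Let $L(X)$ be the strictly lower block triangular part of $X$, and put
$$U(X)=X-L(X),\qquad \ell(X)=\|L(X)\|.$$
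We say that a method *converges* if $\ell$ tends to zero. If $X=Q^TAQ$, then $U(X)$ is orthogonally similar to a matrix at distance $\ell(X)$ from $A$. One rotation in each diagonal block with real eigenvalues puts it in real Schur form. We scale the problem so that $\|X\|\le1$.

A transformation *on the pair* $(i,j)$, $i<j$, is a similarity $X\to P^TXP$, where $P$ is orthogonal and differs from the identity only in the blocks $(i,i),(i,j),(j,i),(j,j)$. These four blocks of $X$ form the *pivot*.

We shall use the strictly upper block triangular matrix $\Gamma(X)=[U(X),L(X)^T]$. Its blocks are
$$\Gamma_{ij}=\sum_{k=i}^{j-1}X_{ik}X_{jk}^T-\sum_{k=i+1}^{j}X_{ki}^TX_{kj},\qquad i<j,$$
and each can be computed in $O(n)$ operations.

**Lemma 1.** *Let $\|X\|\le1$.*

*(a) Let $\mathcal I$ be a set of disjoint pairs and $g^2=\sum_{(i,j)\in\mathcal I}\|\Gamma_{ij}\|^2$. There is a product $P$ of transformations on these pairs such that*
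$$\ell(X)^2-\ell(P^TXP)^2\ \ge\ \tfrac18\max\{g^2,\ \|P-I\|_2^2\}.\tag{1}$$

*(b) Suppose that a transformation $P$ on $(i,i+1)$ annihilates the block $(i+1,i)$. Let $F$ be the matrix which agrees with $X$ in that block and is zero elsewhere. Then*
$$P\,L(P^TXP)\,P^T=L(X)-F,\qquad \ell(P^TXP)^2=\ell(X)^2-\|F\|^2.\tag{2}$$

**Proof.** (a) Let $\hat\Gamma$ consist of the blocks $\Gamma_{ij}$ with $(i,j)\in\mathcal I$, and put $K=\hat\Gamma^T-\hat\Gamma$. Then $\|K\|_2\le g$. Define $X(t)=e^{-tK}Xe^{tK}$, $f(t)=\ell(X(t))^2$ and $N=L(X)^T$. Since $[N,X]=-\Gamma+[N,N^T]$ and the last term is symmetric,
$$f'(0)=2\operatorname{tr}([N,X]K)=-2\operatorname{tr}(\Gamma K)=-2g^2.$$
Also $\|X'(t)\|\le2g$ and $\|X''(t)\|\le4g^2$, so $f''\le16g^2$. Hence $f(1/8)\le f(0)-g^2/8$. The matrix $P=e^{K/8}$ has $\|P-I\|_2\le g/8$ and satisfies (1).

(b) The matrix $P^T(L(X)-F)P$ is strictly lower block triangular, with zero pivot. The matrix $P^T(U(X)+F)P$ is block upper triangular by the choice of $P$. This gives (2). □

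Lotkin [17] proposed choosing transformations to reduce the lower triangular norm, and Chu [8] studied the corresponding gradient flow. Conditions of the type (1) are used for other Jacobi-type algorithms in [15]. Part (b) is the observation behind Stewart's method [21].

We use three kinds of step.

A *descent step* for $\mathcal I$ is any product of transformations on the pairs of $\mathcal I$ which satisfies (1). One may try the annihilating transformations of [23] first, and use $e^{K/8}$ if they fail the test.

A *sorting step* on $(i,i+1)$ reduces the pivot to real Schur form with its eigenvalues in the following order. Complex conjugate pairs come first, by nonincreasing modulus of the imaginary part. Real eigenvalues follow in nonincreasing order. Ties are broken arbitrarily. No conjugate pair is split between the second and third positions, so the block $(i+1,i)$ is annihilated.

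An *inner step* on $(i,j)$ uses a transformation nearest to the identity among those which annihilate $X_{ji}$. It will be needed only in Theorems 3 and 5.

An *ordering* is a partition of all pairs $i<j$ into a sequence of groups, each consisting of disjoint pairs. This includes the sequential cyclic orderings and the parallel ring ordering of [23]. One sweep of our method is shown in Fig. 1.

```
Descent phase:
    FOR each group I of the ordering
        apply a descent step for I
Sorting phase:
    FOR round = 1, ..., m+2
        FOR each i < m with the same parity as round
            apply a sorting step on (i, i+1)
```
*Fig. 1. One sweep of the sorted block Jacobi-like method.*

The steps in one round are independent. With the ring ordering, a sweep has $O(n)$ parallel stages and costs $O(n^3)$ operations. We assume exact arithmetic, including the solution of the subproblems of order at most four. All results hold for every ordering and every admissible choice of the steps.

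## 3. Theoretical analysis

Consider a sweep which takes $X$ to $X'$, and put
$$\eta^2=\ell(X)^2-\ell(X')^2.$$
Let $Y_0$ be the matrix at the end of the descent phase. Let $Y_s=W_s^TY_0W_s$ be the matrix after $s$ sorting steps, where $W_s$ is the product of their transformations. Define
$$B_s=W_sU(Y_s)W_s^T,\qquad N_s=W_sL(Y_s)^TW_s^T.$$
Then $Y_0=B_s+N_s^T$, the matrix $N_s$ is nilpotent, and the eigenvalues of $B_s$ are those of the diagonal blocks of $Y_s$.

For a given $s$, let $V_i\subset\mathbb C^n$ be spanned by the first $i$ block columns of $W_s$, with $V_0=\{0\}$. Then
$$B_sV_i\subset V_i,\qquad N_sV_i\subset V_{i-1}.\tag{3}$$
If step $s$ acts on $(i,i+1)$, we also have
$$N_sV_{i+1}\subset V_{i-1}.\tag{4}$$

We first describe a sweep which makes little progress.

**Lemma 2.** *If $\|X\|\le1$, then for every $s$,*
$$\|B_s-B_0\|=\|N_s-N_0\|\le n\eta,\qquad \|[B_s,N_s]\|\le7n^2\eta.$$

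**Proof.** There are at most $(m+2)m/2\le n^2$ sorting steps. The first estimate follows from (2) and the Cauchy–Schwarz inequality.

On the unit ball, $\Gamma$ has Lipschitz constant at most $2\sqrt2$. Suppose that the $k$th descent step reduces $\ell^2$ by $\eta_k^2$. By (1) it changes the matrix by at most $2\|P-I\|_2\le2\sqrt8\,\eta_k$, and so it changes $\Gamma$ by at most $16\eta_k$. There are at most $m^2/2$ such steps, so $\sum\eta_k\le m\eta/\sqrt2$.

Just before the pair $(i,j)$ is treated, $\|\Gamma_{ij}\|\le\sqrt8\,\eta$ by (1). Therefore
$$\|\Gamma_{ij}(Y_0)\|\le\sqrt8\,\eta+16m\eta/\sqrt2\le13m\eta.$$
Summing the squares and using $m\le2n/3$ gives $\|[B_0,N_0]\|\le10m^2\eta\le5n^2\eta$. Passing to $(B_s,N_s)$ changes the commutator by at most $4n\eta\le2n^2\eta$. □

The next lemma is the only place where the order of the eigenvalues is used. Eigenvalues are counted with multiplicity.

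**Lemma 3.** *Let $B_*$ be a real matrix with a multiple eigenvalue, and suppose that the closed discs of radius $r$ about its distinct eigenvalues are disjoint. Assume that*

*(i) every $B_s$ has as many eigenvalues in each disc as $B_*$;*

*(ii) if $z$ is a nonreal multiple eigenvalue of $B_*$, then $\big||\operatorname{Im}z|-|\operatorname{Im}w|\big|>2r$ for all eigenvalues $w\ne z,\bar z$ of $B_*$.*

*Then the pivot of some sorting step has at least two eigenvalues in the same disc.*

**Proof.** Suppose not. A sorting step leaves the diagonal blocks outside its pivot unchanged. By (i), the two diagonal blocks of the pivot therefore have the same total number of eigenvalues in each disc before and after the step.

Every diagonal block belongs to some pivot, so no diagonal block ever has two eigenvalues in one disc. It follows that the eigenvalues of $B_s$ in discs with real centres are real. The other discs do not meet the real axis, since they are disjoint from their conjugates.

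Fix a multiple eigenvalue $z$ of $B_*$. Give the label 1 to the discs about $z$ and $\bar z$. Give every other disc the label 2 or 0, according as its centre precedes or follows $z$ in the sorting order. Each eigenvalue of $B_s$ inherits the label of its disc.

An eigenvalue with a larger label precedes one with a smaller label. For real $z$ this follows from the second paragraph, and for nonreal $z$ it follows from (ii). Hence a sorting step on $(i,i+1)$ merges the labels of the two blocks and places the two largest in block $i$. If $n$ is odd, we add a dummy label $-1$ to the last block, where it remains.

Odd–even transposition sort, with each comparison replaced by such a merge and split, sorts $m$ blocks of equal size in $m$ rounds [4]. After $m$ rounds the labels are thus nonincreasing along the diagonal, and the labels of each block no longer change.

The disc about $z$ contains at least two eigenvalues, and these lie in different blocks. So two consecutive blocks carry the label 1. By conjugate symmetry each of them has an eigenvalue in the disc about $z$. These blocks form a pivot in one of the last two rounds, which is a contradiction. □

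We also need a version for real perturbations of Wilkinson's observation [22] that a matrix with an ill-conditioned eigenvalue is near a matrix with a multiple eigenvalue.

**Lemma 4.** *Let $Y$ be real, of order at most $n$, with $\|Y\|\le2$. Suppose that no real matrix at distance less than $\rho$ from $Y$ has a multiple eigenvalue, where $0<\rho\le1$. Put $r=\rho^3/40$. Then the eigenvalues of $Y$ are more than $2r$ apart, and*
$$\|(\zeta I-Y)^{-1}\|_2\le n/r^2$$
*whenever $\zeta$ is at distance at least $r$ from all of them.*

**Proof.** Let $\lambda$ be an eigenvalue. We claim that $Y$ is unitarily similar to
$$\begin{pmatrix}\lambda&*\\0&Y_1\end{pmatrix}\quad\text{with}\quad\|(Y_1-\lambda I)^{-1}\|_2\le17/\rho^3.\tag{5}$$
Empty blocks are ignored in what follows.

If $\lambda$ is real, take a real form (5). The smallest singular value of $Y_1-\lambda I$ is at least $\rho$, since a real perturbation of that size makes $\lambda$ a multiple eigenvalue.

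Let $\lambda=x+\mathrm iy$ be nonreal. By conjugation we may assume that $y>0$. Take a real Schur form with diagonal blocks $\begin{pmatrix}x&b\\c&x\end{pmatrix}$ and $Y_2$, where $bc=-y^2$. Replacing the smaller of $b,c$ in modulus by zero creates a double eigenvalue. Hence $y\ge\rho$.

Let $\sigma$ be the smallest singular value of $Y_2-\lambda I$, and let $(Y_2-\lambda I)v=w$ with $\|v\|=1$ and $\|w\|=\sigma$. After multiplication by a scalar of modulus one, $v=v_1+\mathrm iv_2$ with $v_1,v_2$ real and orthogonal and $\|v_1\|\ge\|v_2\|$. The equation
$$(Y_2-xI)v_2-yv_1=\operatorname{Im}w$$
gives $4\|v_2\|\ge\rho/\sqrt2-\sigma$.

If $\sigma\le\rho/5$, then $\|v_2\|\ge\rho/8$. In this case there is a real matrix $E$ with $Ev=-w$ and $\|E\|\le8\sigma/\rho$. As $\lambda$ is an eigenvalue of $Y_2+E$, we must have $\|E\|\ge\rho$. Thus $\sigma\ge\rho^2/8$ in every case.

Triangularising the leading block gives the form (5), where $Y_1$ has diagonal blocks $\bar\lambda$ and $Y_2$. The norm in (5) is at most $1/(2\rho)+8/\rho^2+8/\rho^3$, which proves the claim.

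By (5), the other eigenvalues are at distance at least $\rho^3/17>2r$ from $\lambda$. The spectral projector of $\lambda$ has spectral norm at most $1+34/\rho^3\le1/r$. The partial fraction expansion of the resolvent completes the proof. □

Let $\Delta$ be the closed set of real matrices of order $n$ with at most $n-2$ distinct eigenvalues, and let $d(X)$ be the distance from $X$ to $\Delta$. This distance is unchanged by orthogonal similarity, and $d(X)\le\|X\|$. It is positive for a matrix with one double real eigenvalue and no other multiple eigenvalue, even if that matrix is defective.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. If $\|X\|\le1$, $d=d(X)>0$ and $\ell(X)\le d/2$, then one sweep gives*
$$\ell(X')\le\big(1-(d/n)^{c_1}\big)\,\ell(X).$$

**Proof.** We have $\|B_0\|\le1$ and $d(B_0)\ge d/2$. Put
$$\tau=d/4,\qquad r_1=\tau^3/40,\qquad \omega_1=10n/r_1^4,\qquad \rho=1/(4\omega_1).$$
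We first choose a reference matrix $B_*$, a radius $r$ and a resolvent bound $\omega$.

*Case 1: no real matrix at distance less than $\rho$ from $B_0$ has a multiple eigenvalue.* Take $B_*=B_0$, $r=\rho^3/40$ and $\omega=n/r^2$, and apply Lemma 4.

*Case 2: some real matrix $B_*$ with $\|B_*-B_0\|<\rho$ has a multiple eigenvalue $z$.* Then $\|B_*\|\le2$ and $d(B_*)\ge\tau$. Thus $z$ is double and is the only multiple eigenvalue, so it is real. The matrix $B_*$ is orthogonally similar to
$$\begin{pmatrix}Z&*\\0&Y\end{pmatrix},\qquad Z=\begin{pmatrix}z&*\\0&z\end{pmatrix}.$$
A real perturbation which gives $Y$ either a multiple eigenvalue or the eigenvalue $z$ produces a matrix in $\Delta$. Hence Lemma 4 applies to $Y$ with $\tau$ in place of $\rho$, and the smallest singular value of $Y-zI$ is at least $\tau$. The distinct eigenvalues of $B_*$ are therefore more than $2r_1$ apart.

On the circles of radius $r_1$ about them, the resolvents of $Z$ and $Y$ have spectral norms at most $3/r_1^2$ and $n/r_1^2$. That of $B_*$ is then at most $\omega_1$. Take $r=r_1$ and $\omega=\omega_1$.

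In both cases the closed discs of radius $r$ about the distinct eigenvalues of $B_*$ are disjoint. The resolvent of $B_*$ is bounded by $\omega$ on their boundaries, and $\|B_0-B_*\|\le1/(4\omega)$. Moreover, $\omega$ is at most a fixed power of $n/d$. We shall prove that
$$\ell(X)\le57n^3\omega^3\eta.\tag{6}$$
Since $\ell(X')^2=\ell(X)^2-\eta^2$ and $n/d\ge3$, this implies the theorem.

We may assume that $n\eta\le1/(4\omega)$, since otherwise (6) follows from $\ell(X)\le1$. By Lemma 2, $\|B_s-B_*\|\le1/(2\omega)$ for all $s$. Every matrix on the segment from $B_*$ to $B_s$ then has resolvent bounded by $2\omega$ on the circles. In particular, $B_s$ has as many eigenvalues in each disc as $B_*$.

In Case 1 take $s=0$. In Case 2, condition (ii) of Lemma 3 is vacuous. We take a step $s$ whose pivot contains both eigenvalues in the disc about $z$.

By (3) and (4), for each disc there are now $B_s$-invariant subspaces $V\subset V'$ with two properties: $N_sV'\subset V$, and all eigenvalues of $B_s$ in that disc belong to the map induced on $V'/V$. The spectral projector $\Pi$ of $B_s$ for that disc has its range in $V'$ and vanishes on $V$. Hence $\Pi N_s\Pi=0$. Summing over the discs gives
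$$N_s=\sum_\Pi N_s\Pi=\sum_\Pi[N_s,\Pi]\,\Pi.$$
With $R(\zeta)=(\zeta I-B_s)^{-1}$ we have
$$\Pi=\frac1{2\pi\mathrm i}\oint R(\zeta)\,d\zeta,\qquad [N_s,\Pi]=\frac1{2\pi\mathrm i}\oint R(\zeta)[N_s,B_s]R(\zeta)\,d\zeta.$$
As $r\le1$, Lemma 2 gives
$$\|N_s\|\le8n\omega^3\|[B_s,N_s]\|\le56n^3\omega^3\eta.$$
Finally $\ell(X)\le\|N_s\|+\eta$, and (6) follows. □

We now remove the assumption that $\ell(X)$ is small. By Lemma 2, stagnation leads in the limit to a splitting $B+N^T$ in which $N$ is nilpotent and commutes with $B$. Call such a pair of real matrices *regular* if

* the restriction of $B$ to $\ker N$ has no multiple eigenvalue, and
* distinct eigenvalues of $B$ in the open upper half-plane have distinct imaginary parts.

Let $\Sigma$ be the set of all sums $B+N^T$ arising from pairs which are not regular. It is invariant under orthogonal similarity and nonzero scaling. The following proof uses a classical way of counting commuting pairs (compare [20]) and the basic properties of semialgebraic dimension [6].

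**Lemma 5.** *The set $\Sigma$ is contained in the zero set of a nonzero polynomial in the $n^2$ entries.*

**Proof.** Fix a real nilpotent matrix $N$. Let $\mathcal C$ be the vector space of real matrices commuting with it, and let $k=\dim\mathcal C$.

The discriminant of the characteristic polynomial of $B|_{\ker N}$ is a polynomial function of $B\in\mathcal C$. It is not identically zero, since $B$ may be taken to be a different real scalar on each Jordan block of $N$. So the first condition holds on a dense open subset of $\mathcal C$.

For $B$ in this subset, choose a real polynomial $f$ whose values at the distinct eigenvalues in the upper half-plane have distinct imaginary parts. Then $(B+tf(B),N)$ is regular for all small real $t\ne0$. The set of $B\in\mathcal C$ for which $(B,N)$ is not regular is thus semialgebraic with empty interior. Its dimension is at most $k-1$.

Regularity is preserved by simultaneous real similarity, and the similarity class of $N$ has dimension $n^2-k$. There are finitely many nilpotent classes. The pairs which are not regular therefore form a semialgebraic set of dimension at most $n^2-1$. The same bound holds for its image $\Sigma$, and for the Zariski closure of $\Sigma$. □

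**Theorem 2.** *Let $A$ be real, with $\|A\|\le1$ and $A\notin\Sigma$. There is $\theta=\theta(A)>0$ such that every sweep, applied to any matrix $X$ orthogonally similar to $A$, gives*
$$\ell(X')\le(1-\theta)\,\ell(X).$$
*In particular, the method converges from every initial orthonormal basis.*

**Proof.** The pair $(A,0)$ is regular, so $A$ has distinct eigenvalues and $d(A)>0$.

If the assertion is false, there is a sequence of sweeps with $\ell(X')/\ell(X)\to1$, and hence $\eta\to0$. By Theorem 1, $\ell(X)>d(A)/2$ for all but finitely many of them. Pass to a subsequence on which $Y_0$ and all the $W_s$ converge.

By Lemma 2, the pairs $(B_s,N_s)$ have a common limit $(B,N)$ with $[B,N]=0$. The matrix $N$ is nilpotent and $\|N\|\ge d(A)/2$. Since $B+N^T$ is orthogonally similar to $A$, the pair is regular.

Let $\mathcal G_z\subset\mathbb C^n$ be the generalised eigenspace of $B$ for an eigenvalue $z$. It is invariant under $N$, and regularity gives
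$$\dim(\mathcal G_z\cap\ker N)\le1.\tag{7}$$
If all the $\mathcal G_z$ had dimension one, then $N$ would be zero. So $B$ has a multiple eigenvalue.

Fix a sufficiently small $r$. Lemma 3 applies with $B_*=B$ to all late sweeps of the subsequence. Passing to a further subsequence, we may assume that the same step $s$, on the same pair $(i,i+1)$, has two eigenvalues of its pivot in the disc about the same $z$.

Let $V$ and $V'$ be the limits of the spaces $V_{i-1}$ and $V_{i+1}$ for this step. They are invariant under $B$, and $NV'\subset V$ by (4). The map induced by $B$ on $V'/V$ is represented by the limit of the transformed pivots, so it has $z$ as an eigenvalue at least twice.

Thus $N$ maps $V'\cap\mathcal G_z$ into $V\cap\mathcal G_z$, whose dimension is smaller by at least two. This contradicts (7). □

To obtain a quadratic rate we use an ordering of the kind introduced by Mehl [19]. A *trial sweep* applies inner steps on $(i,j)$ for $i=1,\dots,m-1$ and, for each $i$, for $j=m,m-1,\dots,i+1$. An *accelerated sweep* consists of a trial sweep, which is discarded if it increases $\ell$, followed by a sweep of Fig. 1. Theorems 1 and 2 remain true for accelerated sweeps, since the first part never increases $\ell$. The next proof adapts Mehl's argument to real blocks.

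**Theorem 3.** *Let $A$ be real, with $\|A\|\le1$ and distinct eigenvalues. There are $\varepsilon_0,c>0$, depending on $A$, such that an accelerated sweep gives*
$$\ell(X')\le c\,\ell(X)^2$$
*whenever $X$ is orthogonally similar to $A$ and $\ell(X)\le\varepsilon_0$. In particular, if $A\notin\Sigma$, the accelerated method converges from every initial orthonormal basis, ultimately quadratically.*

**Proof.** The block upper triangular matrices orthogonally similar to $A$ form a compact set. In each of them the diagonal blocks have disjoint spectra. If $\varepsilon=\ell(X)$ is small, $X$ is close to this set. The maps $Z\mapsto X_{jj}Z-ZX_{ii}$, $i<j$, then have uniformly bounded inverses. By the implicit function theorem, an inner step on $(i,j)$ has $P=I+E$ with $E=O(\varepsilon)$.

This step changes $X$ by $E^TU(X)+U(X)E+O(\varepsilon^2)$. Below the block diagonal, the first two terms affect only the blocks $(j,b)$ with $i\le b<j$ and $(a,i)$ with $i<a\le j$. Apart from $(j,i)$ itself, all these blocks are annihilated later in the trial sweep.

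By induction, $\ell$ remains $O(\varepsilon)$ throughout the trial sweep, and a block which has been annihilated remains $O(\varepsilon^2)$. The trial sweep therefore ends with $\ell=O(\varepsilon^2)$, and it is kept if $\varepsilon$ is small. The remaining steps do not increase $\ell$. The last assertion follows from Theorem 2. □

## 4. Arbitrary real matrices

Some exceptional set is necessary in Theorem 2. Let $S$ be the matrix with ones on the first superdiagonal and zeros elsewhere. For $n\ge5$, consider a multiple of the cyclic permutation matrix $S+e_ne_1^T$. Here $\Gamma=0$ and every adjacent pivot is already in sorted Schur form, so every step may be the identity.

We deal with such matrices by moving gradually from a diagonal matrix to a perturbation of $A$. Continuation has been used for real eigenvalue problems in [16], and with complexity bounds for complex ones in [1]. The use of volumes of tubes to estimate the probability of ill-conditioning follows Demmel [10].

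Let $\|A\|\le1/2$ and $0<\varepsilon<1$. Put
$$D=\frac{\operatorname{diag}(n,n-1,\dots,1)}{2n^{3/2}},\qquad\gamma=\frac{\varepsilon}{8n^{3/2}}.$$
Choose a real matrix $G$ uniformly from the ball $\|G\|\le\gamma$, and define
$$M(t)=\begin{cases}D+tG,&0\le t\le1,\\ D+G+(t-1)(A-D),&1\le t\le2.\end{cases}$$
This path has speed at most one and lies in the unit ball.

The *randomised method with $q$ sweeps* starts from $Q_0=I$. For $k=1,\dots,q$ it applies one sweep of Fig. 1 to $Q_{k-1}^TM(2k/q)Q_{k-1}$. It then multiplies $Q_{k-1}$ by the transformations of that sweep to obtain $Q_k$. Each stage costs $O(n^3)$ operations.

If $A+G$ has nonreal eigenvalues, the path must pass through matrices with multiple eigenvalues. By Theorem 1, it only needs to stay away from $\Delta$. We use the following special case of a theorem of Basu and Lerario [3, Theorem 1.1].

*Let $\mathcal Z\subset\mathbb R^\nu$ be the common zero set of finitely many polynomials of degree at most $h$, with $\dim\mathcal Z\le\nu-2$. If $x$ is uniformly distributed in any ball of radius $\gamma$, then for all $\delta>0$,*
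$$\Pr\{\operatorname{dist}(x,\mathcal Z)\le\delta\}\le c_0(\nu h\delta/\gamma)^2,\tag{8}$$
*where $c_0\ge1$ is an absolute constant.*

**Theorem 4.** *There is an absolute constant $c_2$ with the following property. Let $A$ be any real matrix of order $n\ge3$ with $\|A\|\le1/2$, and let $0<\varepsilon,p<1$. If*
$$q\ge\big(n/(\varepsilon p)\big)^{c_2},$$
*then the randomised method with $q$ sweeps gives $\ell(Q_q^TAQ_q)\le\varepsilon$ with probability at least $1-p$.*

**Proof.** The rank of the Hankel matrix $(\operatorname{tr}X^{i+j-2})_{i,j=1}^n$ is the number of distinct eigenvalues of $X$, as its Vandermonde factorisation shows. Thus $\Delta$ is the common zero set of the minors of order $n-1$, and these have degree at most $n^2$.

A Jordan form of a matrix in $\Delta$ has at most $n-2$ eigenvalue parameters, and a similarity class has dimension at most $n^2-n$. There are finitely many Jordan structures, so $\dim\Delta\le n^2-2$. Hence (8) applies with $\nu=h=n^2$.

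Put $\delta=p\gamma^2/(8c_0n^8)$. For each fixed $t\in[1,2]$,
$$\Pr\{d(M(t))\le2\delta\}\le4c_0n^8\delta^2/\gamma^2.$$
Apply this to a grid of at most $2/\delta$ points such that every $t\in[1,2]$ is within $\delta$ of one of them. With probability at least $1-p$, we obtain $d(M(t))\ge\delta$ for all $t\in[1,2]$.

The eigenvalues of $D$ are $1/(2n^{3/2})$ apart. The Bauer–Fike theorem and continuity of the eigenvalues give $d(D)\ge1/(4n^{3/2})\ge2\gamma$. Hence $d(M(t))\ge\gamma\ge\delta$ on $[0,1]$ as well.

Assume that these bounds hold. Put $\theta=(\delta/n)^{c_1}$ and let $q\ge4/(\delta\theta)$. This lower bound is at most a fixed power of $n/(\varepsilon p)$.

Let $a_k$ be the value of $\ell$ just before the $k$th sweep. Since $\ell(D)=0$, we have $a_1\le2/q$. As long as $a_k\le\delta/2$, Theorem 1 gives
$$a_{k+1}\le(1-\theta)a_k+2/q.$$
By induction, $a_k\le2/(q\theta)\le\delta/2$ for all $k$. Since $M(2)=A+G$, we conclude that $\ell(Q_q^TAQ_q)\le\delta/2+\gamma\le\varepsilon$. □

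Theorem 4 includes normal, near-normal and defective matrices. If $\varepsilon\le d(A)/2$, a successful run can be followed by ordinary sweeps on $Q_q^TAQ_q$ itself. By Theorem 1, each further reduction of $\ell$ by a factor $e$ then takes at most $\lceil(n/d(A))^{c_1}\rceil$ sweeps. If $A$ has distinct eigenvalues, accelerated sweeps converge ultimately quadratically.

The proofs of Theorems 1 and 4 use Lemma 3 only for a real multiple eigenvalue. They remain valid if the complex pairs are placed before the real eigenvalues in any order. This agrees with the observation in [23] that sorting the complex eigenvalues brings little benefit.

## 5. The method without sorting

Call a sequence of transformations *unsorted* if each of them is one of the following:

1. a descent step;
2. an inner step on an adjacent pair;
3. any transformation on a single nonadjacent pair which does not increase $\ell$.

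This includes the method of Fig. 1 with sorting steps replaced by inner steps. It also permits exact minimisation of $\ell$ on every nonadjacent pair.

**Theorem 5.** *Let $n\ge5$ and $\alpha>0$. There is a nonempty open set $\mathcal O$ of real matrices of norm less than one, all within $\alpha$ of a diagonal matrix, such that for every $A\in\mathcal O$:*

*(a) $\ell$ is bounded away from zero along every unsorted sequence starting at $A$;*

*(b) the method of Fig. 1, started at $A$, converges.*

**Proof.** Let
$$T=\operatorname{diag}(z,t_2,\dots,t_{n-1},z)+\beta(S+S^2),\qquad z>t_2>\dots>t_{n-1},\quad\beta>0.$$
Choose the parameters so that $\|T\|<1$ and $T$ is within $\alpha/2$ of its diagonal.

The $(1,n)$ entry of $(\zeta I-T)^{-1}$ is a sum over increasing paths from $1$ to $n$. It has the form $g(\zeta)/(\zeta-z)^2$, where $g$ is rational, and is finite and positive for real $\zeta>t_2$. Thus $z$ belongs to a single Jordan block, and $T$ has finitely many invariant subspaces.

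For $\xi>0$, the characteristic polynomial of $T-\xi e_ne_1^T$ is
$$\big((\zeta-z)^2+\xi g(\zeta)\big)\prod_{k=2}^{n-1}(\zeta-t_k).$$
It has no zero in the closed real interval $J$ with centre $z$ and radius $(z-t_2)/2$. Hence, for every $\xi_0>0$, the open set
$$\mathcal O=\{A:\ \|A-T\|<\xi_0,\ A\text{ has no eigenvalue in }J\}$$
is nonempty. For small $\xi_0$ it lies in the unit ball and within $\alpha$ of the diagonal of $T$.

The matrix $T$ has $n-1$ distinct eigenvalues, so $d(T)>0$. For small $\xi_0$ we have $\ell(A)<\xi_0\le d(A)/2$ on $\mathcal O$. Part (b) follows from Theorem 1.

For (a), let $\mathcal D$ be the group of block diagonal orthogonal matrices. Let $\mathcal Q$ be the set of orthogonal $Q$ with $\ell(Q^TTQ)=0$. Since $T$ has finitely many invariant subspaces, $\mathcal Q$ is a finite union of cosets of $\mathcal D$. Fix a positive $\kappa$ smaller than the distance from $\mathcal D$ to the other cosets.

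We claim that, if $\xi_0$ is small enough, the accumulated transformation $Q$ of every unsorted sequence stays within $\kappa$ of $\mathcal D$.

Otherwise there are matrices $A\to T$, each with a first step $Q\to QP$ which leaves this neighbourhood. No step increases $\ell$, so both $\ell(Q^TTQ)$ and $\ell(P^TQ^TTQP)$ are at most $2\|A-T\|$. Along a subsequence, the steps have the same type and act on the same pairs, and
$$Q\to Q_*\in\mathcal D,\qquad P\to P_*,\qquad Q_*P_*\in\mathcal Q\setminus\mathcal D.$$
Put $T_*=Q_*^TTQ_*$ and consider the three types.

For a descent step, (1) gives $\|P-I\|_2\le\sqrt8\,\ell(A)\to0$. Thus $P_*=I$.

Since $m\ge3$, adjacent diagonal blocks of $T_*$ have disjoint spectra. For an inner step on an adjacent pair, the implicit function theorem again gives $P_*=I$.

For a step on $(i,j)$ with $j\ge i+2$, the block $(j,i+1)$ of $P_*^TT_*P_*$ is
$$\big((P_*)_{ij}\big)^T(T_*)_{i,i+1},$$
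and it must vanish. The block $T_{i,i+1}=\beta\begin{pmatrix}1&0\\1&1\end{pmatrix}$ is invertible, and hence so is $(T_*)_{i,i+1}$. Therefore $(P_*)_{ij}=0$, and orthogonality gives $P_*\in\mathcal D$.

In each case $Q_*P_*\in\mathcal D$. This contradiction proves the claim.

The block $T_{11}$ has the simple real eigenvalues $z$ and $t_2$. Choose $\kappa$, and then $\xi_0$, sufficiently small. By the claim, the leading block of every iterate $X$ then has a real eigenvalue $\zeta\in J$. Since $U(X)-\zeta I$ is singular,
$$\ell(X)\ \ge\ \min_{\zeta\in J}\sigma_{\min}(A-\zeta I)\ >\ 0,$$
where $\sigma_{\min}$ denotes the smallest singular value. □

## 6. Conclusions

We have described a block Jacobi-like method for the real Schur form which uses only real orthogonal transformations of order at most four. In exact arithmetic it converges for almost every real matrix from every initial basis, and its accelerated version does so ultimately quadratically. Its randomised version applies to every real matrix, with a number of sweeps polynomial in the order and in the reciprocals of the backward error and the failure probability. For $n\ge5$ the basic method fails on an open set if the sorting is omitted, so sorting can determine whether convergence occurs at all.

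These results concern the method of Fig. 1, whose descent steps are subject to the test (1). They do not assert convergence of the unmodified method of [23]. We have made no attempt to reduce the exponents $c_1$ and $c_2$, and we report no experiments. A rounding error analysis, and a polynomial bound for random matrices without continuation, remain open.

## References

[1] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker, M. Shub, A stable, polynomial-time algorithm for the eigenpair problem, J. Eur. Math. Soc. 20 (2018).

[2] J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023).

[3] S. Basu, A. Lerario, Hausdorff approximations and volume of tubes of singular algebraic sets, Math. Ann. 387 (2023).

[4] G. Baudet, D. Stevenson, Optimal sorting algorithms for parallel computers, IEEE Trans. Comput. C-27 (1978).

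[5] E. Begović, M. Miloloža Pandur, A. Perković, Convergence and mixed-precision preconditioning for the naive Jacobi eigenvalue algorithm, arXiv:2607.20749, 2026.

[6] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[7] R.L. Causey, Computing eigenvalues of non-Hermitian matrices by methods of Jacobi type, J. Soc. Indust. Appl. Math. 6 (1958).

[8] M.T. Chu, A continuous Jacobi-like approach to the simultaneous reduction of real matrices, Linear Algebra Appl. 147 (1991).

[9] M.J. Colbrook, Schur decomposition with logarithmic precision in cubic time up to logarithmic factors, arXiv:2611.29923, 2026.

[10] J.W. Demmel, The probability that a numerical analysis problem is difficult, Math. Comp. 50 (1988).

[11] P.J. Eberlein, A Jacobi-like method for the automatic computation of eigenvalues and eigenvectors of an arbitrary matrix, J. Soc. Indust. Appl. Math. 10 (1962).

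[12] P.J. Eberlein, On the Schur decomposition of a matrix for parallel computation, IEEE Trans. Comput. C-36 (1987).

[13] J. Greenstadt, A method for finding roots of arbitrary matrices, Math. Tables Aids Comput. 9 (1955).

[14] C.P. Huang, A Jacobi-type method for triangularizing an arbitrary matrix, SIAM J. Numer. Anal. 12 (1975).

[15] J. Li, K. Usevich, P. Comon, Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization, SIAM J. Matrix Anal. Appl. 39 (2018).

[16] T.Y. Li, Z. Zeng, L. Cong, Solving eigenvalue problems of real nonsymmetric matrices with real homotopies, SIAM J. Numer. Anal. 29 (1992).

[17] M. Lotkin, Characteristic values of arbitrary matrices, Quart. Appl. Math. 14 (1956).

[18] S. Mataigne, P.-A. Absil, A Jacobi-like algorithm for normal matrices by the skew-symmetric part, arXiv:2605.26317, 2026.

[19] C. Mehl, On asymptotic convergence of nonsymmetric Jacobi algorithms, SIAM J. Matrix Anal. Appl. 30 (2008).

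[20] T.S. Motzkin, O. Taussky, Pairs of matrices with property L. II, Trans. Amer. Math. Soc. 80 (1955).

[21] G.W. Stewart, A Jacobi-like algorithm for computing the Schur decomposition of a nonhermitian matrix, SIAM J. Sci. Statist. Comput. 6 (1985).

[22] J.H. Wilkinson, Note on matrices with a very ill-conditioned eigenproblem, Numer. Math. 19 (1972).

[23] B.B. Zhou, R.P. Brent, An efficient method for computing eigenvalues of a real normal matrix, J. Parallel Distrib. Comput. 63 (2003) 638–648.
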